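# Training Imperfect Process Verifiers: A Barrier for Regression and a Reduction to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Backtracking and particle filtering can steer a language model to a reward-tilted distribution in polynomial time, using a process verifier that is accurate only to a constant factor. These guarantees take the verifier as given. Rohatgi et al. (2025a) asked whether standard training produces such a verifier, and whether another training method would do better. We answer both questions for arbitrary model classes.

Fitting a verifier to rollouts can fail whichever loss is used. For responses of length $H$, we construct two verifiers whose score sequences have exactly the same joint distribution with the reward. One is within a factor $1.01$ of the true value function everywhere. With the other, every sampler needs $\exp(\Omega(\sqrt H))$ queries. The exponent is tight, and the log loss attains it.

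We then give a training method that removes this barrier. It plants a demonstration inside a particle filter and boosts classifiers that try to locate it. Using polynomially many demonstrations and supervised learning calls, it competes with the best verifier in any finite class, with no realizability assumption and no dependence on the base model's success probability. If the class contains a uniformly accurate verifier, we can also select a single member with which value-guided backtracking succeeds at its original test-time cost.

## 1 Introduction

A process verifier scores partial responses, so that a decoder can abandon poor ones early. Verifiers are learned and therefore imperfect, and small errors at each step can accumulate over a long response. Rohatgi et al. (2025a) showed that a suitable decoder prevents this accumulation. Later work extended their result to particle filters (Golowich et al., 2026a; Zhu and Lu, 2026) and showed that the optimal query complexity is essentially quadratic in the response length (Golowich et al., 2026b).

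All of these results begin after the verifier has been trained. **We show that standard training can reintroduce the error amplification that these decoders remove, and that a different training method prevents it.**

### 1.1 The Promise: A Crude Verifier Is Enough

Given a base model $\pi_{\rm ref}$, a reward $\tau\ge0$ and a prompt $x$, the goal is to sample a response of length $H$ from
$$\pi^\star(y\mid x)\propto\pi_{\rm ref}(y\mid x)\,\tau(x,y).$$
Rejection sampling may need exponentially many attempts. Suppose, however, that a verifier approximates the expected reward $V^\star$ of each prefix within a constant factor. Then value-guided backtracking (VGB), which builds on the random walk of Sinclair and Jerrum (1989), needs only $\mathrm{poly}(H)$ steps.

### 1.2 The Challenge: The Verifier Must Be Learned

In practice the verifier is selected from a class $\mathcal V$, such as the networks of a fixed architecture, by regressing rewards on prefixes of rollouts (Yang and Klein, 2021). If $V^\star\in\mathcal V$, enough data makes the error negligible, and backtracking becomes unnecessary. The case that matters is a misspecified class, whose best member has constant error.

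Such a class contains a verifier that VGB could use. It has not been known whether training finds one. There are two obstacles. A loss may prefer a different member of the class. In addition, the relevant values can be exponentially small, so polynomially many rollouts do not reveal whether a candidate overestimates them.

### 1.3 Our Contributions

**Pitfalls of training on rollouts (Section 3).** An accurate verifier and a useless one can have identical statistics on rollouts. This defeats every loss computed from a verifier's scores and the rewards, even with infinite data. We also give a decoder showing that the resulting lower bound is tight in $H$.

**A training method for arbitrary classes (Section 4).** We introduce Planted-Particle Boosting (PPB). Its sampling error is at most $\mathrm{opt}_K+\varepsilon$, where $\mathrm{opt}_K$ is the fraction of target responses that the best verifier in the class undervalues by more than a factor $K$ at some step. No factor of $H$ multiplies this term. PPB outputs a committee of verifiers. Under uniform accuracy, we distill it into one verifier for VGB.

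The table summarizes the results for a class containing a constant-factor verifier, with constant alphabet size, action-level coverage and target error.

| How the verifier is chosen | Worst-case test-time cost |
|---|---|
| Supplied by an oracle (Rohatgi et al., 2025a) | $\tilde O(H^3)$ steps of VGB |
| Minimizing any rollout loss (Theorem 3.1) | $\exp(\Omega(\sqrt H))$, for every decoder |
| Minimizing the log loss (Theorem 3.2) | $\exp(O(\sqrt H))$ |
| PPB and distillation (Theorem 4.2) | $\tilde O(H^3)$ steps of VGB |

**The cost of training (Section 4.4).** PPB uses demonstrations, and we show that they are necessary for general classes. In posterior sampling a demonstration costs one rollout. There, training and generation together take polynomially many queries, even when rejection sampling takes exponentially many.

### 1.4 Paper Organization

Section 2 fixes notation. Section 3 presents the barrier, and Section 4 presents the algorithm. Appendix A discusses related work, and Appendices B–D contain all proofs.

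## 2 Preliminaries

**General framework.** Prompts are drawn from a distribution $\rho$, and responses lie in $\mathcal A^H$ for a finite alphabet $\mathcal A$. We usually suppress the prompt. For a prefix $v$, let $\pi_{\rm ref}(v)$ and $\pi^\star(v)$ be the probabilities that a response begins with $v$. Put $V^\star(v)=\mathbb E_{\pi_{\rm ref}}[\tau(y)\mid v]$ and $Z=V^\star(\varnothing)$, which we assume is positive. Then
$$\pi^\star(v)=\pi_{\rm ref}(v)V^\star(v)/Z.\tag{1}$$
Algorithms may sample a next token from $\pi_{\rm ref}$ at any prefix and evaluate $\tau$ on complete responses. The error of a sampler with output law $\hat\pi$ is
$$\mathrm{err}(\hat\pi)=\mathbb E_{x\sim\rho}\,D_{\rm TV}\big(\hat\pi(\cdot\mid x),\pi^\star(\cdot\mid x)\big).$$
Where it appears, $C\ge2$ bounds the *action-level coverage*: $V^\star(va)\le CV^\star(v)$ whenever $\pi_{\rm ref}(va)>0$. A *demonstration* is a pair $(x,y)\sim\rho\otimes\pi^\star$.

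**Verifiers.** A verifier $V$ is a nonnegative function of a prompt and a prefix. By convention $V(\varnothing)=1$, and $V=\tau$ on complete responses. For $v$ of length $h$, define
$$Z_h^V=\mathbb E_{\pi_{\rm ref}}V(y_{1:h}),\qquad \pi^V(v)=\pi_{\rm ref}(v)V(v)/Z_h^V,$$
where $V/Z_h^V$ is read as $0$ if $Z_h^V=0$. Classes $\mathcal V$ are finite, so $\log_2|\mathcal V|$ can be read as the number of bits in the parameters.

**Definition 2.1.** A verifier is *uniformly $\kappa$-accurate* if $V^\star/\kappa\le V\le\kappa V^\star$ on all nonempty prefixes. It is *$\kappa$-accurate on average* if, for every $h$,
$$\mathbb E_{(x,y)\sim\rho\otimes\pi^\star}\big[\pi^\star(y_{1:h})/\pi^V(y_{1:h})\big]\le\kappa.$$

The first condition is Assumption 4.1 of Rohatgi et al. (2025a), and it implies the second with parameter $\kappa^2$. The second is a prompt-averaged form of the $\chi^2$ condition of Golowich et al. (2026a).

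### 2.1 Guided Samplers

**Backtracking.** VGB is the lazy random walk on the prefix tree, started at the root, in which the edge into $v$ has weight $\pi_{\rm ref}(v)V(v)$. We consider the version that computes its transitions from the next-token probabilities of $\pi_{\rm ref}$.

**Fact 2.1** (Rohatgi et al., 2025a, Theorem 4.1). *Let $V$ be uniformly $\kappa$-accurate. After $\tilde O(\kappa^4H^2\log(1/\varepsilon))$ steps, VGB is at a leaf with probability at least $1/(8\kappa H)$. Conditioned on this event, its law is within total variation distance $\varepsilon$ of $\pi^\star$.*

A fixed schedule of restarts therefore gives error $\varepsilon$ within a total budget of $T_{\kappa,\varepsilon}=\tilde O(\kappa^5H^3)$ steps. If no run ends at a leaf, the output is a failure symbol.

**Particle filters.** A *pool* is a list of $N$ weighted prefixes $(v_i,w_i)$ of the same length. A *resampling rule* $p_h$ maps the prompt and the pool at depth $h$ to a strictly positive distribution on $[N]$.

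The filter starts from $N$ copies of $(\varnothing,1/N)$, with $p_0$ uniform. It forms each of the $N$ particles at depth $h+1$ independently, by drawing $i\sim p_h$ and $a\sim\pi_{\rm ref}(\cdot\mid v_i)$ and creating
$$\Big(v_ia,\ \frac{w_i}{Np_h(i)}\Big).\tag{2}$$
At depth $H$ it computes $\hat Z=\sum_iw_i\tau(v_i)$ and outputs $v_i$ with probability $w_i\tau(v_i)/\hat Z$. If $\hat Z=0$, the output is arbitrary.

Each verifier defines a softmax distribution on a pool,
$$q_V(i)=\frac{w_iV(v_i)}{\sum_jw_jV(v_j)},$$
taken to be uniform if the denominator vanishes. Standard sequential Monte Carlo resamples with $q_V$.

## 3 Pitfalls of Training on Rollouts

For a fixed prompt, the *score law* of $V$ is the law of
$$\big(V(y_{1:1}),\dots,V(y_{1:H-1}),\tau(y)\big),\qquad y\sim\pi_{\rm ref}.$$
The *profile* of $V$ is the distribution of its score law over $x\sim\rho$. A *rollout loss* is any function of the profile.

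This includes the population objective of Monte Carlo regression, with any loss and any weighting of positions. It also includes squared temporal differences along rollouts, calibration errors, and ranking losses between rollouts of one prompt. Losses may use demonstrations too, since their score law is obtained by reweighting with $\tau$.

**Theorem 3.1** (Indistinguishable verifiers). *Let $H\ge8$ and $m=\lfloor\sqrt{H/2}\rfloor-1$. There are two families of tasks with uniform $\pi_{\rm ref}$ and $C=2$, in which each task has verifiers $V^{\rm good}$ and $V^{\rm bad}$ with identical profiles. Consider any sampler making at most $T$ queries to $V^{\rm bad}$ and $\tau$.*

*(a) The first family exists for every integer $r\ge1$ and has $|\mathcal A|=2r+1$. The verifier $V^{\rm good}$ is uniformly $(1+1/r)$-accurate. On some task the sampler has error at least*
$$\frac{15}{16}-8(T+1)\exp\Big(-\frac{m}{2(2r+1)^2}\Big).$$

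*(b) The second family has binary tokens and binary rewards. The verifier $V^{\rm good}$ is $2$-accurate on average. On some task the sampler outputs a response of reward $1$ with probability at most $(T+1)2^{-m}$.*

On the class $\{V^{\rm good},V^{\rm bad}\}$, the bad verifier thus minimizes every rollout loss.

**Overview of the construction.** The good verifier is the true value function delayed by one token, as in Example 3.2 of Rohatgi et al. (2025a). A response has $m+1$ blocks. In each block the tokens that matter begin at an offset in $\{0,\dots,m\}$, so the good verifier reacts at an offset in $\{1,\dots,m+1\}$.

The bad verifier reacts immediately when the true offset is positive. When it is $0$, the bad verifier waits until offset $m+1$, after all relevant tokens are committed, and then plays a scrambled score sequence. The reaction times of the two verifiers have the same distribution, but the bad verifier leaves one block entirely unguided.

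The exponent $\sqrt H$ cannot be increased. Consider the log loss
$$\mathcal L(V)=\mathbb E_{x}\sum_{h=1}^{H-1}\Big(\ln Z_h^V-\mathbb E_{\pi^\star}\ln V(y_{1:h})\Big).$$
This rollout loss is the population objective of contrastive twist learning (Zhao et al., 2024).

**Theorem 3.2** (The log loss attains the barrier). *Suppose $\mathcal V$ contains a verifier that is $\kappa$-accurate on average, and let $\hat V$ minimize $\mathcal L$ over $\mathcal V$. For every $\varepsilon\in(0,1)$, there is a filter guided only by $\hat V$ that has error at most $\varepsilon$ with*
$$N=O(H^4C^2\varepsilon^{-3})\cdot\exp\Big(2\sqrt{H\ln(e\kappa)\ln(C)/\varepsilon}\Big)$$
*particles.*

**Remark 3.1** (Scope). Theorem 3.1 concerns criteria that assess one verifier at a time on independent rollouts. It does not cover methods that branch rollouts, run the guided decoder, or compare verifiers on the same prefix. Our algorithm uses these possibilities.

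## 4 Training Verifiers with Planted Particles

### 4.1 Main Algorithm: PPB

A *planted run* on a response $y$ is a run of the filter in which one particle is forced to follow $y$. Its index $I_h$ at depth $h$ is drawn uniformly from $[N]$. Particle $I_{h+1}$ is given parent $I_h$ and token $y_{h+1}$. The other particles are drawn as usual, and all weights follow (2). This is conditional sequential Monte Carlo (Andrieu et al., 2010).

A planted pool is a labeled example for a classification problem: which particle is the demonstration? The Bayes classifier is $q_{V^\star}$. We will show that the filter samples accurately as long as the planted particle carries only a small share of the total value. Whenever some verifier can single out that particle, the resampling rule should therefore give it more offspring. PPB builds such a rule greedily.

> **Algorithm 1: Planted-Particle Boosting (PPB)**
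>
> **Input:** examples $(x_e,y_e)_{e=1}^n$, class $\mathcal V$, pool size $N$, committee size $k$.
>
> 1. Start a planted run on each example and advance it to depth $1$.
> 2. For $h=1,\dots,H-1$:
>    - Let $u_e(V)$ denote $q_V(I_h)$ in run $e$. Set $S_e=1/N$ for all $e$.
>    - For $t=1,\dots,k$, choose $V_{h,t}\in\mathcal V$ that maximizes, up to a factor $2$,
>      $$\sum_{e=1}^n\frac{u_e(V)}{u_e(V)+S_e},\tag{3}$$
>      and update $S_e\leftarrow S_e+u_e(V_{h,t})$ for all $e$.
>    - Define the rule $p_h(i)=\frac1{k+1}\big(\frac1N+\sum_{t=1}^kq_{V_{h,t}}(i)\big)$.
>    - Advance each planted run by one step using $p_h$.
> 3. **Return** the filter with rules $p_0,\dots,p_{H-1}$.

Problem (3) is supervised learning on a fixed dataset, with a bounded objective that is smooth in the log-scores. As in other reductions to supervised learning, we count it as one oracle call. An oracle for importance-weighted classification accuracy also suffices (Remark D.1).

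The algorithm normalizes each verifier within the pool, so it never estimates the possibly tiny quantities $Z_h^V$. It also never queries the reward.

### 4.2 Theoretical Guarantees: Arbitrary Classes

Say that $V$ *misses* a response $y$ at level $K$ if
$$\frac{V^\star(y_{1:h+1})}{Z}>K\,\frac{V(y_{1:h})}{Z^V_h}\qquad\text{for some }0\le h<H.\tag{4}$$
The parameter $K$ accounts for both verifier error and action-level coverage. Define
$$\mathrm{opt}_K=\min_{V\in\mathcal V}\ \Pr_{(x,y)\sim\rho\otimes\pi^\star}[V\text{ misses }y\text{ at level }K].$$

**Theorem 4.1** (Main guarantee for PPB). *Fix any base model, any finite class $\mathcal V$, any $K\ge1$, and $\varepsilon,\delta\in(0,1)$. There are parameters*
$$k=\tilde O\Big(\frac H\varepsilon\Big),\qquad N=\tilde O\Big(\frac{KH^3}{\varepsilon^4}\Big),\qquad n=\tilde O\Big(\frac{H^2\log(|\mathcal V|/\delta)}{\varepsilon^2}\Big),$$
*where $\tilde O$ hides logarithms of $H$, $K$ and $1/\varepsilon$, with the following property. For every $\rho$ and $\tau$, PPB run on $n$ independent demonstrations returns, with probability at least $1-\delta$, a filter satisfying*
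$$\mathrm{err}(\hat\pi)\ \le\ \tfrac12\,\mathbb E\big|\hat Z/Z-1\big|\ \le\ \mathrm{opt}_K+\varepsilon.$$
*More generally, the examples may come from any distribution $D$. The bound then holds with $\Gamma\varepsilon$ in place of $\varepsilon$, simultaneously for all $\rho,\tau,\Gamma$ with $\rho\otimes\pi^\star\le\Gamma D$.*

Training uses at most $kH$ oracle calls and $nNH$ tokens from the base model. Generation uses $NH$ tokens, at most $kNH$ verifier evaluations, and $N$ reward queries. None of these quantities depends on $Z$.

The number of examples grows only logarithmically with $K$. The last statement of the theorem allows a corpus in which only a $1/\Gamma$ fraction consists of demonstrations and the rest is drawn arbitrarily.

**Corollary 4.1.** *Run PPB on demonstrations. With probability at least $1-\delta$:*

*(a) If some $V\in\mathcal V$ is $\kappa$-accurate on average, the choice $K=CH\kappa/\varepsilon$ gives error at most $2\varepsilon$.*

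*(b) Suppose VGB with some $V\in\mathcal V$ achieves error $\alpha$ in $T$ total steps, and $Z_h^V\le\kappa Z_1^V$ for all prompts and all $1\le h<H$. Then $K=CT\kappa/\varepsilon$ gives error at most $\alpha+2\varepsilon$.*

Part (b) makes no accuracy assumption. It says that PPB competes with the actual performance of backtracking under any verifier of bounded total mass.

**Overview of analysis.** A planted run is an ordinary run reweighted by $\hat Z/Z$. We bound the distance between them by the probability that the planted particle ever carries a large share of $Z$. Apart from an event of small probability, this requires the best verifier either to miss the demonstration or to give it more probability than the entire committee does. A logarithmic potential shows that the second event is rare for every verifier in the class.

### 4.3 Guarantees under Uniform Error: One Verifier for VGB

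Under the hypothesis of Fact 2.1, the committee and the large pool are needed only during training.

**Theorem 4.2** (Learning a verifier for backtracking). *Suppose $\mathcal V$ contains a uniformly $\kappa$-accurate verifier. There is an algorithm that returns $\hat V\in\mathcal V$ such that, with probability at least $1-\delta$, VGB with $\hat V$ and budget $T_{\kappa,\varepsilon/2}$ has error at most $\varepsilon$. It uses*
$$\mathrm{poly}\big(H,C,|\mathcal A|,\kappa,\log|\mathcal V|,1/\varepsilon,1/\delta\big)$$
*demonstrations, queries and calls to (3), followed by one search for a member of $\mathcal V$ consistent with a labeled dataset.*

The test-time budget is the one that Fact 2.1 gives for a verifier supplied by an oracle. Under the same hypothesis, Theorem 3.1(a) shows that minimizing a rollout loss can force a budget of $\exp(\Omega(\sqrt H))$.

### 4.4 The Cost of Demonstrations

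**Posterior sampling.** Suppose a prompt $x=(c,o)$ is generated by drawing a context $c$, a latent response $y\sim\pi_{\rm ref}(\cdot\mid c)$, and an observation $o\sim P(\cdot\mid c,y)$. Set $\tau(x,y)=P(o\mid c,y)$. Examples include infilling model-generated text and recovering a sampled program from its outputs. By Bayes' rule, the simulated pair $(x,y)$ is a demonstration. Theorems 4.1 and 4.2 then need no external data.

**Outcome rewards.** If $\tau\in[0,1]$, rejection sampling produces a demonstration from $1/Z$ rollouts in expectation. This cost is paid on the $n$ training prompts and on no test prompt.

If enumeration over $\mathcal V$ is allowed, the number of demonstrations need not depend on $H$ or $K$.

**Proposition 4.1.** *(a) Let $|\mathcal V|\ge2$. An algorithm that enumerates $\mathcal V$ and uses $\lceil4\varepsilon^{-1}\log_2|\mathcal V|\rceil$ demonstrations returns a filter with $O(KH^3/\varepsilon^4)$ particles and expected error at most $\mathrm{opt}_K+\varepsilon$.*

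*(b) Let $d\ge1$, $H\ge2$ and $\varepsilon\le1/4$. There is a family of tasks with $C=2$ whose value functions form a class with $\log_2|\mathcal V|\le dH$, and for which the following holds. Any method using at most $d/(16\varepsilon)$ demonstrations, and fewer than $2^{H-2}$ reward queries in training and generation combined, has expected error above $2\varepsilon$ on some task.*

Thus the bound in (a) is optimal up to the logarithm of the reward-query budget.

## 5 Conclusion

Whether a process verifier is useful cannot be read from its statistics on rollouts. Nevertheless, a class that contains an accurate verifier can be used to train an efficient sampler, given demonstrations and a supervised learning oracle.

The results have limitations. Solving (3) can be computationally hard for particular classes. The error guarantees are averages over prompts. We have not optimized the polynomial bounds or tested PPB experimentally. It remains open whether an oracle-efficient method can match the number of demonstrations in Proposition 4.1(a).

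# Part I: Additional Discussion

## A Additional Related Work

**Sampling with a given verifier.** Our benchmark $\mathrm{opt}_K$ is a pathwise form of the coverage condition that Golowich et al. (2026a) use to analyze sequential Monte Carlo. They assume access to a verifier satisfying the condition, whereas Theorem 4.1 needs only that one exists in the class. Golowich et al. (2026b) use a known class of targets to reduce the number of queries, but also assume an accurate verifier.

**Learning verifiers.** Classification and contrastive objectives for guiding particle filters appear in Lawson et al. (2022), Zhao et al. (2024) and Kim et al. (2026). To our knowledge, these methods have no polynomial sampling guarantee under constant misspecification. Foster et al. (2025) learn without demonstrations when the regularized value function is exactly linear. Hong et al. (2026) prove regret bounds that depend on the misspecification and on an eluder dimension.

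**Learning under misspecification.** Rohatgi et al. (2025b) prove that next-token prediction amplifies misspecification with the horizon. Chen et al. (2025) study coverage as a learning objective, show that cross-entropy can predict it poorly, and select models by tournaments on normalized likelihoods. PPB shares the idea of comparing candidates on the same example, but needs neither normalizing constants nor a search over pairs. Theorem 3.1 is similar in spirit to the non-learnability of the Bellman error (Sutton and Barto, 2018, Section 11.6).

**Techniques.** Lemma B.1 is the standard identity behind conditional sequential Monte Carlo (Andrieu et al., 2010) and size-biased trees (Lyons et al., 1995). Zhao et al. (2024) use planted runs to evaluate samplers. Training one depth at a time follows Ross and Bagnell (2010). Training a search procedure to retain the correct prefix goes back to Collins and Roark (2004) and Daumé and Marcu (2005). Mixture proposals come from multiple importance sampling (Veach and Guibas, 1995), and greedy mixtures with logarithmic potentials appear in Li and Barron (1999) and Agarwal et al. (2014).

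# Part II: Proofs and Supporting Results

## B Preliminaries

Fix a prompt and a filter. Let $\omega_h$ record all parent indices and tokens up to depth $h$. Write $\mathbb Q$ for the law of an ordinary run, and $\mathbb P$ for the law of a planted run with $y\sim\pi^\star$. The *share* of a particle is $r_i=w_iV^\star(v_i)/Z$.

By (2), the expected total weight of the children of particle $i$ that append token $a$ is $w_i\pi_{\rm ref}(a\mid v_i)$. This has two consequences under $\mathbb Q$. The expected total share of the children of $i$ is $r_i$. Also, by induction, every function $\psi$ satisfies
$$\mathbb E_{\mathbb Q}\sum_iw_i\psi(v_i)=\mathbb E_{\pi_{\rm ref}}\psi(y_{1:h})\quad\text{at depth }h.\tag{5}$$

**Lemma B.1.** *For all $h$, $\omega_h$ and $i$, we have $\mathbb P(\omega_h,I_h=i)=\mathbb Q(\omega_h)\,r_i$.*

**Proof.** At depth $0$ both sides equal $1/N$. Suppose particle $j$ at depth $h+1$ has parent $i$ and token $a$. The event $I_{h+1}=j$ forces $I_h=i$, and the other $N-1$ particles have the same conditional law in both runs.

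Under $\mathbb Q$, particle $j$ contributes the factor $p_h(i)\pi_{\rm ref}(a\mid v_i)$. Under $\mathbb P$, it contributes $\pi^\star(a\mid v_i)/N$. By induction and (1),
$$\mathbb P(\omega_{h+1},I_{h+1}=j)=\mathbb Q(\omega_{h+1})\,\frac{r_i}{Np_h(i)}\,\frac{V^\star(v_ia)}{V^\star(v_i)}.$$
The factor multiplying $\mathbb Q(\omega_{h+1})$ is the share of $j$. If $V^\star(v_i)=0$ or $\pi_{\rm ref}(a\mid v_i)=0$, both sides of the claimed identity vanish. ∎

Say that a verifier $U$ *$\Lambda$-outbids* the filter in a planted run if $q_U(I_h)>\Lambda p_h(I_h)$ for some $1\le h<H$.

**Lemma B.2.** *Let $U$ be any verifier, let $K,\Lambda\ge1$ and $\varepsilon\in(0,1)$, and suppose $N\ge16H^2K\Lambda/\varepsilon^3$. Then*
$$D_{\rm TV}(\hat\pi,\pi^\star)\le\tfrac12\mathbb E_{\mathbb Q}\big|\hat Z/Z-1\big|\le\pi^\star(U\text{ misses }y\text{ at level }K)+\mathbb P(U\ \Lambda\text{-outbids})+\frac\varepsilon2.$$

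**Proof.** By Lemma B.1, the density of $\omega_H$ under $\mathbb P$ relative to $\mathbb Q$ is $\hat Z/Z$. Given $\omega_H$, the index $I_H$ has law proportional to $w_i\tau(v_i)$, which is the filter's output rule. Applying that rule therefore gives $\pi^\star$ under $\mathbb P$ and $\hat\pi$ under $\mathbb Q$. Data processing gives the first inequality.

Since $\mathbb E_{\mathbb Q}\hat Z=Z$, the middle term equals $\mathbb E_{\mathbb Q}(1-\hat Z/Z)_+$. We may assume $Z_h^U>0$ for all $h<H$, since otherwise $U$ misses with probability one.

*Truncation.* Put $B=4H/\varepsilon$ and $\theta=K\Lambda B/N$. Call a particle *light* if it and all its ancestors have share at most $\theta$. Let $G_h$ be the total share of the light particles at depth $h$. Then $G_0=1$ and $G_H\le\hat Z/Z$. Define
$$L_h=G_h-\mathbb E_{\mathbb Q}[G_{h+1}\mid\omega_h].$$
This is the conditional expected share of the particles at depth $h+1$ that have a light parent but are not light. In particular $L_h\ge0$, so $\mathbb E_{\mathbb Q}G_h\le1$. Write
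$$G_H=1+Y-\sum_{h<H}L_h,$$
where $Y$ is the sum of the martingale differences $G_{h+1}-\mathbb E_{\mathbb Q}[G_{h+1}\mid\omega_h]$.

Given $\omega_h$, the variable $G_{h+1}$ is a sum of independent terms in $[0,\theta]$. Its conditional variance is therefore at most $\theta G_h$. Hence $\mathbb EY^2\le H\theta\le\varepsilon^2/4$, and $\mathbb E(-Y)_+=\frac12\mathbb E|Y|\le\varepsilon/4$.

*Normalizers.* At depth $h$, let $A_h=\sum_iw_iU(v_i)/Z_h^U$. By (5) and Markov's inequality, $\mathbb Q(\max_{h<H}A_h>B)\le\varepsilon/4$. Bounding $(1-G_H)_+$ by $1$ on this event gives
$$\mathbb E_{\mathbb Q}(1-\hat Z/Z)_+\le\frac\varepsilon2+\sum_{h<H}\mathbb E_{\mathbb Q}\big[L_h\mathbf 1\{A_h\le B\}\big].\tag{6}$$

*The planted particle.* By Lemma B.1, the $h$-th summand in (6) is the $\mathbb P$-probability that $A_h\le B$ and the planted particle's share first exceeds $\theta$ at depth $h+1$. These events are disjoint.

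Suppose $U$ neither misses $y$ nor outbids the filter, and $A_h\le B$. Then the planted share at depth $h+1$ is
$$\frac{w_{I_h}}{Np_h(I_h)}\frac{V^\star(y_{1:h+1})}Z\ \le\ \frac{K\,w_{I_h}U(y_{1:h})}{Np_h(I_h)Z_h^U}\ =\ \frac{KA_h\,q_U(I_h)}{Np_h(I_h)}\ \le\ \theta.$$
For $h=0$, the last step uses $q_U=p_0$. Each of the disjoint events therefore implies that $U$ misses or outbids. Substituting into (6) proves the lemma. ∎

**Lemma B.3.** *Let $d(v)$ be the total weight of the edges at $v$ in VGB. At any time, the walk is at $v$ with probability at most $d(v)/d(\varnothing)$.*

**Proof.** The bound holds at time $0$. Each step preserves it, because $d$ is an invariant measure of the walk. ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 3.1

Let $\mathcal A=\mathbb Z_q$. A *gadget* is a function $G:\mathcal A^{\le m}\to\mathbb R_{\ge0}$ satisfying
$$G(\varnothing)=1,\qquad G(\xi)=\frac1q\sum_{a}G(\xi a),$$
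together with a set $\mathcal D\subsetneq\mathcal A^m$ of *dead* strings on which $G$ is constant. The other strings of length $m$ are *live*. Let $\zeta$ be their fraction. We first build tasks from an arbitrary gadget.

**The task.** Choose a uniform mask $g\in\mathcal A^m$. Independently choose a permutation $\sigma$ of $\mathcal A^m$ that fixes the live strings and is uniformly random on $\mathcal D$.

The prompt $x$ is uniform on $\{0,\dots,m\}$. A response has blocks $b=0,\dots,m$, each of length $2m+1$, followed by irrelevant padding. Block $b$ has offset $s_b=(x+b)\bmod(m+1)$. Its *key* $\xi^b$ consists of its tokens in positions $s_b+1,\dots,s_b+m$. In the unique block with offset $0$, which we call *hard*, the key is this string plus $g$. Set
$$\tau(y)=c\prod_bG(\xi^b),$$
with $c$ chosen so that the maximum reward is $1$.

**The verifiers.** Given offsets $o_b$ and strings $\eta^b\in\mathcal A^m$, consider the score
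$$c\prod_bG\big(\eta^b_{1:j_b}\big),\qquad j_b=\min\{m,(n_b-o_b)_+\},\tag{7}$$
where $n_b$ counts the tokens of block $b$ in the current prefix. By the averaging property of $G$, the choice $(o_b,\eta^b)=(s_b,\xi^b)$ gives $V^\star$. Define the two verifiers as follows.

- $V^{\rm good}$ uses $(s_b+1,\xi^b)$ in every block. Thus $V^{\rm good}(y_{1:h})=V^\star(y_{1:h-1})$.
- $V^{\rm bad}$ uses $(m+1,\sigma(\xi^b))$ in the hard block and $(s_b,\xi^b)$ in the others.

The second is a function of the prefix, because the hard key is complete before $j_b$ becomes positive. Both verifiers equal $\tau$ on complete responses, because $o_b+m\le2m+1$ and $G\circ\sigma=G$.

**Equality of profiles.** Fix $g$ and $\sigma$. For $V^{\rm bad}$ on prompt $x$, the offset $o_b$ is the element of $\{1,\dots,m+1\}$ congruent to $x+b$ modulo $m+1$. The same is true for $V^{\rm good}$ on prompt $(x-1)\bmod(m+1)$.

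In both cases the strings $\eta^b$ are independent and uniform under $\pi_{\rm ref}$. By (7), the offsets and strings determine all scores and the reward. The two score laws are therefore equal. Since $x$ is uniform, so are the profiles.

**Hardness.** Let $u$ denote the first $m$ tokens of the hard block. If a query does not contain all of $u$, its answer does not depend on $(g,\sigma)$. Otherwise its answer can be computed from $\sigma(u+g)$. We may thus give the sampler the oracle $u\mapsto\sigma(u+g)$, assume it never repeats a query, and make it query its output. It makes at most $T+1$ queries.

We claim that it queries a live key with probability at most $(T+1)\zeta$. If $T+1>|\mathcal D|$, this bound is at least $1$. Otherwise, consider an ideal run in which the answers are a uniformly random sequence of distinct dead strings, independent of $g$. Revealing $\sigma$ one entry at a time couples the real and ideal runs until the first query with $u+g$ live. In the ideal run the queries are independent of $g$, so each is live with probability $\zeta$. A union bound proves the claim.

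Consequently, for some $(g,\sigma)$, the output has a live hard key with probability at most $(T+1)\zeta$, averaged over prompts.

**Part (b).** Take $q=2$ and $G(\xi_{1:t})=2^t\mathbf 1\{\xi_{1:t}=0\}$. Only the zero string is live, so $\zeta=2^{-m}$. The reward is binary and requires a live hard key. For $V=V^{\rm good}$ and $h\ge1$, we have $Z_h^V=Z$ and $V^\star\le2V$. Hence $\pi^\star\le2\pi^V$ at every depth.

**Part (a).** Take $q=2r+1$ and $\lambda=1+1/r$. Let $W_0=1$. Each token multiplies $W$ by $\lambda$ if it is one of $r$ designated symbols, and by $1/\lambda$ otherwise. The mean multiplier is $1$. Let $G$ be $W$ stopped on reaching $\lambda^{-4r}$, and call a string dead if it reaches that value.

One token changes $G$ by a factor of at most $\lambda$. Thus $V^{\rm good}$ is uniformly $\lambda$-accurate, and $C=2$ is valid. The square root of the multiplier has mean $2\sqrt{r(r+1)}/q=\sqrt{1-q^{-2}}$. By Markov's inequality,
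$$\zeta\le\Pr\big[W_m>\lambda^{-4r}\big]\le\lambda^{2r}(1-q^{-2})^{m/2}\le8e^{-m/(2q^2)}.$$
Under $\pi^\star$, the hard key has law $q^{-m}G(\xi)$, so it is dead with probability at most $\lambda^{-4r}\le1/16$. The error is therefore at least $15/16-(T+1)\zeta$. ∎

### C.2 Proof of Theorem 3.2

Up to an additive constant, $\mathcal L(V)$ is the sum over depths of $\mathbb E_xD_{\rm KL}(\pi^\star\|\pi^V)$, taken between prefix distributions. For an accurate verifier, Jensen's inequality bounds each term by $\ln\kappa$.

Put $\ell_t=\ln\big(\pi^\star(y_{1:t})/\pi^{\hat V}(y_{1:t})\big)$, so that $\ell_0=0$. Under $\rho\otimes\pi^\star$, minimality gives $\mathbb E\sum_{t<H}\ell_t\le H\ln\kappa$. Since $\mathbb E(-\ell_t)_+\le\mathbb Ee^{-\ell_t}\le1$,
$$\mathbb E\sum_{t<H}(\ell_t)_+\le H\ln(e\kappa).\tag{8}$$

The decoder hedges across all earlier scores. For $t\le h$, let $\hat V_t(y_{1:h})=\hat V(y_{1:t})$, and use the rule
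$$p_h=\frac1{h+1}\sum_{t=0}^hq_{\hat V_t}.$$
It is positive because $\hat V_0=1$. For the analysis, define $U(y_{1:h})=\sum_{t=0}^h\hat V(y_{1:t})/Z_t^{\hat V}$ for $h<H$. Then $Z_h^U=h+1\le H$. Moreover, $q_U$ is a convex combination of the $q_{\hat V_t}$, so $U$ never $H$-outbids the filter.

For every $t\le h$,
$$\frac{V^\star(y_{1:h+1})}Z\le C^{h+1-t}e^{\ell_t}\frac{\hat V(y_{1:t})}{Z_t^{\hat V}}\le HC^{h+1-t}e^{\ell_t}\frac{U(y_{1:h})}{Z_h^U}.$$
Take $K=HC^{j+1}$ for an integer $j\ge1$. If (4) holds for $U$ at depth $h$, then $\ell_t>(j-h+t)\ln C$ for all $t\le h$. The case $t=0$ forces $h>j$. Summing over $t=h-j,\dots,h$ gives $\sum_t(\ell_t)_+>\frac12j^2\ln C$.

By (8), the miss probability is at most $2H\ln(e\kappa)/(j^2\ln C)$. This is at most $\varepsilon/2$ for
$$j=\Big\lceil2\sqrt{H\ln(e\kappa)/(\varepsilon\ln C)}\Big\rceil.$$
Apply Lemma B.2 with $\Lambda=H$ and average over prompts. ∎

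## D Proofs from Section 4

### D.1 Proof of Theorem 4.1

Let $k$ be the least positive integer such that
$$k\ge\frac{16H}\varepsilon\ln(1+kN),\qquad\text{where }N=\Big\lceil\frac{16H^2K(k+1)}{\varepsilon^3}\Big\rceil.$$
Set
$$n=\Big\lceil\frac{16}\varepsilon\big((k+1)H\ln|\mathcal V|+\ln(1/\delta)\big)\Big\rceil.$$
These parameters have the stated orders. Throughout this proof, outbidding refers to $\Lambda=k+1$.

**Outbidding is rare on the training runs.** Fix a depth $h$. Let $S_{e,t}$ be the value of $S_e$ after round $t$, and let $u_{e,t}=u_e(V_{h,t})$. Since $z/(1+z)\le\ln(1+z)$,
$$\sum_{t=1}^k\frac{u_{e,t}}{u_{e,t}+S_{e,t-1}}\le\ln\frac{S_{e,k}}{S_{e,0}}\le\ln(1+kN).$$
For any $U\in\mathcal V$, monotonicity of $S_{e,t}$ and the choice of $V_{h,t}$ give
$$k\sum_e\frac{u_e(U)}{u_e(U)+S_{e,k}}\le\sum_{t=1}^k\sum_e\frac{u_e(U)}{u_e(U)+S_{e,t-1}}\le2n\ln(1+kN).$$
In run $e$ we have $S_{e,k}=(k+1)p_h(I_h)$. If $U$ outbids at depth $h$, the corresponding fraction on the left exceeds $1/2$. Summing over depths, $U$ outbids in at most a fraction $4H\ln(1+kN)/k\le\varepsilon/4$ of the training runs.

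**Generalization.** Attach to each example an independent seed containing all the randomness of its planted run. Fix candidate committees for all depths and a verifier $U\in\mathcal V$. Whether $U$ outbids is then a fixed function of the example and its seed.

If this event has probability above $\varepsilon/2$, the Chernoff bound shows that its empirical frequency is at most $\varepsilon/4$ with probability at most $e^{-n\varepsilon/16}$. There are at most $|\mathcal V|^{(k+1)H}$ choices of committees and $U$. With probability at least $1-\delta$, this deviation occurs for none of them.

The pool at depth $h$ depends only on the rules at smaller depths. The runs built during training are therefore exactly the planted runs of the returned filter with the same seeds. We conclude that every $U\in\mathcal V$ outbids the returned filter with probability at most $\varepsilon/2$ on a fresh example from $D$. This conclusion does not involve $\rho$ or $\tau$.

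**Sampling error.** If $\rho\otimes\pi^\star\le\Gamma D$, the outbidding probability on a demonstration is at most $\Gamma\varepsilon/2$. Apply Lemma B.2 to a verifier attaining $\mathrm{opt}_K$ and average over prompts. Since $\Gamma\ge1$, the resulting bound is
$$\mathrm{opt}_K+\Gamma\varepsilon/2+\varepsilon/2\le\mathrm{opt}_K+\Gamma\varepsilon.\qquad∎$$

**Remark D.1** (A weighted classification oracle). One may instead start from $S_e=1$, maximize the weighted accuracy $\sum_eu_e(V)/S_e$ for $k=N$ rounds, and set $p_h(i)=\big(1+\sum_tq_{V_{h,t}}(i)\big)/(2N)$. Use $z\le2\ln(1+z)$ on $[0,1]$ in the potential argument. It shows that the training average of $q_U(I_h)/p_h(I_h)$ is at most $4\ln(1+N)$. By Markov's inequality, the outbidding frequency is at most $\varepsilon/4$ for $\Lambda=16H\ln(1+N)/\varepsilon$. The rest of the proof applies with $N\ge16H^2K\Lambda/\varepsilon^3$, and with $k=N$ in the formula for $n$.

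### D.2 Proof of Corollary 4.1

If $V$ misses $y$, then by (1) some prefix $v$ of length less than $H$ satisfies
$$\pi^\star(v)>(K/C)\,\pi^V(v).\tag{9}$$
In case (a), Markov's inequality and a union bound give $\mathrm{opt}_K\le HC\kappa/K=\varepsilon$.

In case (b), let $\nu$ be the output law of VGB. By Lemma B.3, a given step enters $v$ from its parent with probability at most $\pi_{\rm ref}(v)V(v)/Z_1^V\le\kappa\pi^V(v)$. The output can extend $v$ only if such a step occurs, so $\nu(v)\le T\kappa\pi^V(v)$.

Let $E$ be the set of responses with a prefix satisfying (9). The root does not satisfy it. Summing over the shortest such prefixes gives $\nu(E)\le T\kappa C/K=\varepsilon$. Hence $\pi^\star(E)\le D_{\rm TV}(\nu,\pi^\star)+\varepsilon$, and $\mathrm{opt}_K\le\alpha+\varepsilon$.

Both claims now follow from Theorem 4.1. ∎

### D.3 Proof of Theorem 4.2

Let $V_0\in\mathcal V$ be uniformly $\kappa$-accurate. Put
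$$T=T_{\kappa,\varepsilon/2},\qquad\eta=\frac{\varepsilon}{24\kappa^2HT},\qquad n'=\Big\lceil\frac{\ln(4|\mathcal V|/\delta)}{\eta}\Big\rceil,\qquad\varepsilon'=\frac{\eta\delta}{20n'H}.$$

**Labeling prefixes.** For each $0\le h<H$, regard $v=(x,y_{1:h})$ as a prompt and the rest of $y$ as its response. Demonstrations of the original task are also demonstrations of this task, and $V_0$ shows that it has $\mathrm{opt}_{C\kappa^2}=0$. Train a filter for each $h$ by Theorem 4.1, with accuracy $\varepsilon'$ and failure probability $\delta/(4H)$. Condition on all of them succeeding.

Draw $n'$ fresh demonstrations. At each of their $n'H$ proper prefixes $v$, we estimate the vector
$$m_v(a)=\pi_{\rm ref}(a\mid v)V^\star(va)=V^\star(v)\,\pi^\star(a\mid v).$$
Run the corresponding filter $J=\lceil|\mathcal A|/\varepsilon'^2\rceil$ times from $v$. Let $\tilde m_v$ be the empirical distribution of the first output token, multiplied by the estimate $\hat Z$ from the first run. The two bounds of Theorem 4.1 and the usual bound for an empirical distribution give
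$$\mathbb E\,\frac{\|\tilde m_v-m_v\|_1}{V^\star(v)}\le2\varepsilon'+2\varepsilon'+\sqrt{|\mathcal A|/J}\le5\varepsilon'.$$
By Markov's inequality, with probability at least $1-\delta/4$ all labels satisfy $\|\tilde m_v-m_v\|_1\le\eta V^\star(v)$.

**Selecting a verifier.** Define
$$\Delta_v(V;m)=\sum_a\mathrm{dist}\big(\pi_{\rm ref}(a\mid v)V(va),\ [m(a)/\kappa,\ \kappa m(a)]\big).$$
This is $\kappa$-Lipschitz in $m$ for the $\ell_1$ norm. Return any $\hat V\in\mathcal V$ with $\Delta_v(\hat V;\tilde m_v)\le2\kappa\eta\|\tilde m_v\|_1$ at all labeled prefixes. The verifier $V_0$ qualifies, since $\Delta_v(V_0;m_v)=0$ and $\eta\le1/2$.

At every labeled prefix, the returned verifier satisfies
$$\Delta_v(\hat V;m_v)\le4\kappa\eta V^\star(v).\tag{10}$$
Call a proper prefix *sound* if (10) holds. For a fixed verifier, soundness does not depend on the labels. Let $\beta_x$ be the $\pi^\star$-probability that a response has an unsound prefix.

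A fixed verifier with $\mathbb E_x\beta_x>\eta$ is sound along all $n'$ demonstrations with probability at most $e^{-\eta n'}$. By a union bound, $\hat V$ has $\mathbb E_x\beta_x\le\eta$, except with probability $\delta/4$.

**Coupling the walks.** Let $V'$ be $\hat V$ clipped to $[V^\star/\kappa,\kappa V^\star]$. By Fact 2.1, VGB with $V'$ and budget $T$ has error at most $\varepsilon/2$. We couple it with VGB guided by $\hat V$.

Divide all edge weights by $Z$. The weighted degrees for $V'$ satisfy $d'(v)\le2\kappa\pi^\star(v)$ and $d'(\varnothing)\ge1/\kappa$. Let $e(v)$ be the total absolute difference between the two weightings on the edges at $v$.

The transition laws at $v$ differ in total variation by at most $\min\{1,e(v)/d'(v)\}$. If the walk for $\hat V$ is undefined at $v$, this bound equals $1$. By Lemma B.3, the walks first separate at any given step with probability at most
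$$\kappa\sum_v\min\{d'(v),e(v)\}.$$

Nodes that are unsound or have an unsound parent contribute at most $2\kappa(H+1)\beta_x$ to the sum. For the other nodes, every incident edge descends from a sound prefix $u$. By (10), the edges from $u$ to its children have total difference at most $4\kappa\eta\pi^\star(u)$. Each edge is counted at most twice, so these nodes contribute at most $8\kappa\eta H$.

Averaging over prompts and summing over $T$ steps, the walks separate with probability at most $12\kappa^2HT\eta=\varepsilon/2$. The error of VGB with $\hat V$ is therefore at most $\varepsilon$. The three failure events have total probability below $\delta$, and all parameters are polynomial as claimed. ∎

### D.4 Proof of Proposition 4.1

**Part (a).** Set $\Lambda=12H/\varepsilon$ and $N=\lceil16H^2K\Lambda/\varepsilon^3\rceil$. Give each verifier weight $1$, and process the $n$ demonstrations in order. With $\mu$ the current normalized weights, use the rules
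$$p_h(i)=\frac1{2N}+\frac12\mathbb E_{V\sim\mu}\,q_V(i).$$
Perform a planted run on the next demonstration, and double the weight of every verifier that $\Lambda$-outbids. At the end, return the filter from a uniformly random round.

By Markov's inequality, the verifiers that outbid at a given depth have $\mu$-mass at most $2/\Lambda$. The total weight thus grows by a factor of at most $1+2H/\Lambda$ per round. Each verifier is therefore doubled at most
$$\log_2|\mathcal V|+3nH/\Lambda\le n\varepsilon/2$$
times. Each demonstration is independent of the filter used on it. Hence a fixed verifier outbids the returned filter with expected probability at most $\varepsilon/2$, and Lemma B.2 completes the proof.

**Part (b).** Let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$. Take $d$ prompts of probability $4\varepsilon/d$ each. Each has one correct response, chosen independently and uniformly. Put the remaining probability on a prompt with constant reward. There are at most $2^{dH}$ value functions.

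Each of the $d$ prompts is absent from the demonstrations with probability at least $3/4$. In that case, its correct response is independent of all other information until a query hits it. With fewer than $2^{H-2}$ queries, the method outputs that response with probability at most $1/4$. The expected error, averaged over tasks, is at least $4\varepsilon(3/4)^2>2\varepsilon$. ∎
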